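\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calX}{\mathcal{X}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Marginal Welfare Is a Residual: A Short Proof of the Equivalence between Empirical Welfare Maximization and Least Squares in Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Policy learning selects a treatment rule either by maximizing estimated welfare or by fitting a regression for the treatment effect. \citet{Kato2025} showed that the two optimization problems have the same solutions when the regression function is $2\pi-1$ for a policy $\pi$, with a quadratic penalty on welfare if the policy is randomized. We give a shorter proof based on one observation: the marginal penalized welfare of treating a unit is that unit's regression residual. A single display then yields the oracle and empirical equivalences, for deterministic and randomized policies, over an arbitrary class and with ties allowed. The original theorems also state, without proof, that the penalized policy converges to the unpenalized one as the penalty vanishes. We prove convergence of welfare for every class and convergence of the policy under compactness. A two-point example shows that the policy need not converge to the optimum in general, even when all maximizers are unique.
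\end{abstract}

\section{Introduction}
A central task in causal inference is to decide, from data, who should be treated. \emph{Empirical welfare maximization} (EWM) searches a class $\Pi$ of policies for the one with the largest estimated welfare \citep{Kitagawa2018,Athey2021}. The \emph{plug-in} approach fits the conditional average treatment effect (CATE) and acts on its sign. EWM can be written as weighted classification \citep{Zhang2012}, while the CATE can be fitted directly by least squares \citep{Qi2018}.

\citet[Theorems 4.1--4.4]{Kato2025} connects the two approaches. For $0$--$1$ policies, EWM is least squares over $\{2\pi-1:\pi\in\Pi\}$. For $[0,1]$ policies, quadratically penalized EWM is a rescaled least squares problem. The two oracle statements are proved separately, by expanding the square and then deleting, inserting, and rescaling terms in a chain of $\arg\min$ expressions. The empirical statements are left to analogous arguments. \citet{Kato2026} extends the result to several actions and records that the two objectives agree up to scale and an additive constant, again as a consequence of expanding the squared loss. In optimization, the same algebra identifies a quadratically regularized linear program with a projection \citep[Section 2]{GonzalezSanz2024}.

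We compare the changes in the two objectives when the treatment of a single unit changes. Terms that do not involve the policy then never appear, so there is nothing to discard and no welfare function to reassemble. The earlier proofs are already elementary, and the gain is correspondingly modest: the resulting identity is known, and our contribution is its derivation. Viewing a loss as the integral of a residual is also a familiar device, for example in the matching losses of \citet{Helmbold1999}.

\paragraph{Contributions.}
This note makes two points.
\begin{enumerate}
\item \textbf{Equivalence.} All four equivalences of \citet{Kato2025} follow from the single display \eqref{eq:slope}, with no additional assumption and no auxiliary lemma.
\item \textbf{Vanishing regularization.} Theorems 4.3 and 4.4 of that paper contain a limit claim, for which no proof or mode of convergence is given. It is true as a statement about welfare. As a statement about policies it is false in general, and we prove it under compactness.
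\end{enumerate}

\section{Setup}
We work in the setting of \citet{Kato2025}.

\paragraph{Observations and potential outcomes.}
A unit has covariates $X\in\calX$, a treatment $D\in\{0,1\}$, and bounded potential outcomes $Y_0,Y_1$, with joint law $P$. The data are $n$ independent copies of $(Y,D,X)$, where $Y=Y_D$. Treatment is independent of $(Y_0,Y_1)$ given $X$. The propensity score $e(x)=P(D=1\mid X=x)$ is known and bounded away from $0$ and $1$.

\paragraph{Policy.}
A policy is a measurable map $\pi\colon\calX\to[0,1]$ that gives the probability of treatment. We fix any nonempty class $\Pi$ of policies and put $\calG_\Pi\coloneqq\{2\pi-1:\pi\in\Pi\}$. The map $\pi\mapsto2\pi-1$ is a bijection from $\Pi$ to $\calG_\Pi$.

\subsection*{Notation and assumptions}
Let $E$ denote expectation under any law of a triple $(X,U_0,U_1)$ with $U_0,U_1$ square integrable, and put $T\coloneqq U_1-U_0$. The proofs use nothing else about this law. Two choices are of interest.

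\paragraph{Oracle problem.}
Take $E=E_P$ and $U_d=Y_d$. Then $T$ is the individual treatment effect.

\paragraph{Empirical version.}
Take $E$ to be the average over the $n$ observations, with
\[
U_{1,i}=\frac{Y_iD_i}{e(X_i)},\qquad U_{0,i}=\frac{Y_i(1-D_i)}{1-e(X_i)}.
\]
Then $T$ is the inverse-probability-weighted (IPW) pseudo-outcome.

\section{Recap of the two objectives}

\subsection{EWM objective}
For $\lambda\ge0$, the penalized welfare of a policy is
\[
V_\lambda(\pi)\coloneqq E\Bigl[\pi(X)U_1+\bigl(1-\pi(X)\bigr)U_0-\lambda\bigl(2\pi(X)-1\bigr)^2\Bigr].
\]
We write $V\coloneqq V_0$. This is the population welfare in the oracle problem and its IPW estimator in the empirical version.

\subsection{Least squares objective}
For $\lambda>0$, the rescaled squared error of a predictor $g$ is
\[
L_\lambda(g)\coloneqq E\biggl[\Bigl(\frac{T}{\sqrt\lambda}-\sqrt\lambda\,g(X)\Bigr)^2\biggr]
=\frac1\lambda E\Bigl[\bigl(T-\lambda g(X)\bigr)^2\Bigr].
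\]
In particular, $L_1$ is the ordinary criterion for regressing $T$ on $X$. We also evaluate these objectives at the constant policy $0$ and the constant predictor $-1$, which need not belong to $\Pi$ and $\calG_\Pi$.

\section{Equivalence between EWM and least squares}
Each theorem below covers the oracle problem and the empirical version together. We begin with the deterministic case because it shows the idea. The general proof does not depend on it.

\subsection{$0$--$1$ policies}
The following is Theorems 4.1 and 4.2 of \citet{Kato2025}.

\begin{theorem}\label{thm:binary}
Suppose that all policies in $\Pi$ take values in $\{0,1\}$. Then $\pi$ maximizes $V$ over $\Pi$ if and only if $2\pi-1$ minimizes $L_1$ over $\calG_\Pi$.
\end{theorem}

\begin{proof}
Start by treating nobody. Treating a unit raises its welfare by $T$ and lowers its squared error by $(T+1)^2-(T-1)^2=4T$. Hence $L_1(-1)-L_1(2\pi-1)=4\{V(\pi)-V(0)\}$ for every $\pi\in\Pi$.
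\end{proof}

\subsection{$[0,1]$ policies}
For randomized policies, we raise the treatment probability continuously. The following is the equivalence in Theorems 4.3 and 4.4 of \citet{Kato2025}.

\begin{theorem}\label{thm:main}
Let $\lambda>0$. Then $\pi$ maximizes $V_{\lambda/4}$ over $\Pi$ if and only if $2\pi-1$ minimizes $L_\lambda$ over $\calG_\Pi$.
\end{theorem}

\begin{proof}
A unit treated with probability $p$ has residual $r(p)\coloneqq T-\lambda(2p-1)$. Since $r'(p)=-2\lambda$,
\begin{equation}\label{eq:slope}
\frac{d}{dp}\Bigl\{pU_1+(1-p)U_0-\frac\lambda4(2p-1)^2\Bigr\}
=r(p)
=\frac{d}{dp}\Bigl\{-\frac{r(p)^2}{4\lambda}\Bigr\}.
\end{equation}
Integrating from $0$ to $\pi(X)$ and applying $E$ shows that $V_{\lambda/4}(\pi)$ and $-L_\lambda(2\pi-1)/4$ differ by a constant that does not depend on $\pi$.
\end{proof}

For $0$--$1$ policies, $(2\pi-1)^2=1$, so $V_{1/4}=V-1/4$. Theorem~\ref{thm:binary} is thus the case $\lambda=1$, and \eqref{eq:slope} alone proves all four equivalences. The argument identifies the full solution sets, so it needs neither existence nor uniqueness of a solution.

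\subsection{Vanishing regularization}
It remains to examine the claim that the penalized optimum tends to the unpenalized optimum. The claim presupposes that these optima exist. Accordingly, let $\pi^\circ$ maximize $V$ over $\Pi$, and for each $\lambda>0$ let $\pi_\lambda$ be any maximizer of $V_\lambda$ over $\Pi$. Let $L^2$ be the Hilbert space of functions of $X$ with inner product $\langle f,h\rangle\coloneqq E[f(X)h(X)]$ and norm $\|\cdot\|$.

The next proof is the standard argument for Tikhonov regularization \citep[Chapter 10]{Engl1996}. A welfare comparison of the kind in (i) also appears in \citet{Kato2026}.

\begin{theorem}\label{thm:limit}
The following statements hold, with limits taken as $\lambda\to0$.
\begin{enumerate}
\item[(i)] For every class $\Pi$, we have $0\le V(\pi^\circ)-V(\pi_\lambda)\le\lambda$.
\item[(ii)] Give $\Pi$ any topology in which it is compact and $V$ is continuous. Every open set that contains all maximizers of $V$ contains $\pi_\lambda$ for all small $\lambda$. In particular, $\pi_\lambda\to\pi^\circ$ if $\pi^\circ$ is the unique maximizer.
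\item[(iii)] If $\Pi$ is weakly closed in $L^2$ and $\pi^\circ$ is the unique maximizer up to null sets, then $\|\pi_\lambda-\pi^\circ\|\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $h_\lambda=2\pi_\lambda-1$ and $h^\circ=2\pi^\circ-1$. The optimality of $\pi^\circ$ and of $\pi_\lambda$ gives
\begin{equation}\label{eq:compare}
0\le V(\pi^\circ)-V(\pi_\lambda)\le\lambda\bigl(\|h^\circ\|^2-\|h_\lambda\|^2\bigr)\le\lambda,
\end{equation}
which is (i).

For (ii), the complement of the open set is compact and contains no maximizer. On it, $V\le V(\pi^\circ)-\delta$ for some $\delta>0$. By (i), it does not contain $\pi_\lambda$ when $\lambda<\delta$.

For (iii), a bounded, weakly closed subset of a Hilbert space is weakly compact, and $V(\pi)=E[U_0]+E[T\pi(X)]$ is weakly continuous. Thus (ii) gives $h_\lambda\to h^\circ$ weakly. By \eqref{eq:compare}, $\|h_\lambda\|\le\|h^\circ\|$, so $\|h_\lambda-h^\circ\|^2\le2\langle h^\circ,h^\circ-h_\lambda\rangle\to0$.
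\end{proof}

Part (iii) covers compact classes and closed convex classes in $L^2$. In the empirical version, weak closedness just means that $\{(\pi(X_1),\dots,\pi(X_n)):\pi\in\Pi\}$ is closed in $\mathbb{R}^n$. By Theorem~\ref{thm:main}, every minimizer of $L_\lambda$ has the form $2\pi_{\lambda/4}-1$, so convergence of the policies gives convergence of the predictors to $2\pi^\circ-1$.

Some condition on $\Pi$ is needed for the policies to converge to $\pi^\circ$, even when every optimum exists and is unique.

\begin{example}\label{ex:counter}
Let $X$ be uniform on $\{1,2\}$ and $U_0=0$, with $U_1=2$ if $X=1$ and $U_1=0$ if $X=2$. This is an oracle problem with $Y_d=U_d$. It is also the empirical problem for $e\equiv1/2$ and the two observations $(Y,D,X)=(1,1,1)$ and $(0,1,2)$.

Represent a policy by the pair $h=(2\pi(1)-1,\,2\pi(2)-1)$, and let $\Pi$ consist of
\[
h^\circ=\Bigl(\frac12,-\frac12\Bigr)
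\qquad\text{and}\qquad
h^\theta=\Bigl(\frac{\cos\theta}2,\frac{1-\sin\theta}2\Bigr),\quad 0^\circ<\theta<90^\circ.
\]
Call the corresponding policies $\pi^\circ$ and $\pi^\theta$. Here $V_\lambda=(1+h_1)/2-\lambda(h_1^2+h_2^2)/2$, so
\[
4V_\lambda(\pi^\circ)=(2-\lambda)+1,\qquad
4V_\lambda(\pi^\theta)=(2-\lambda)+\cos\theta+\lambda\sin\theta.
\]
For $\lambda=0$, the unique maximizer is $\pi^\circ$, because $\cos\theta<1$. For $\lambda>0$, the unique maximizer is $\pi^\theta$ with $\tan\theta=\lambda$, where $\cos\theta+\lambda\sin\theta=\sqrt{1+\lambda^2}>1$. Therefore $\pi_\lambda(2)\to3/4$, whereas $\pi^\circ(2)=1/4$. Convergence to $\pi^\circ$ fails pointwise, in probability, and both weakly and strongly in $L^2$.
\end{example}

\section{Computational implications}
The proof of Theorem~\ref{thm:main} also matches approximate solutions. For any policies $\pi$ and $\pi'$, it gives
\[
L_\lambda(2\pi-1)-L_\lambda(2\pi'-1)=4\bigl\{V_{\lambda/4}(\pi')-V_{\lambda/4}(\pi)\bigr\},
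\]
the relation between excess risk and penalized welfare recorded by \citet{Kato2026}. Solving least squares over $\calG_\Pi$ to accuracy $\eta$ is therefore the same task as solving penalized EWM over $\Pi$ to accuracy $\eta/4$. Any algorithm or hardness result for one applies to the other.

Since $V-\lambda/4\le V_{\lambda/4}\le V$, such a solution has unpenalized welfare within $(\eta+\lambda)/4$ of $\sup_\Pi V$. For $0$--$1$ policies the penalty is constant, and the bound improves to $\eta/4$.

\section{Conclusion}
EWM and least squares select the same policies because, unit by unit, marginal penalized welfare equals the regression residual. This fact involves neither the policy class nor the law of the data, so it applies unchanged to estimated propensity scores and doubly robust pseudo-outcomes. The structure of the class matters only in the limit of vanishing regularization. There, welfare always converges to its optimal value, while convergence to the optimal policy requires a further condition such as compactness.

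\end{document}
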